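# The Price of Architecture-Agnostic Data: Optimal Diversity under Finite Symmetry from an Arithmetic Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

A dataset is optimally diverse for a model when it minimizes the model's representation gap. This notion depends on the symmetry group of the model, yet data are usually collected before the architecture is chosen. We ask whether one dataset can be optimally diverse both for a non-equivariant model and for a model equivariant under a finite group $G$. On a closed surface, we show that the least possible relative loss converges to a constant $\kappa(m)$ that depends only on $m=|G|$, and that vanishes exactly when $m=a^2+ab+b^2$ for some integers $a,b$. We prove that $\kappa(m)=O(m^{-5/4})$ for all $m$ and that $\kappa(m)=m^{-2}(\log m)^{1+o(1)}$ for almost all $m$. In contrast, the classical construction from a lattice and a sublattice loses at least $c/m$ whenever $\kappa(m)>0$. Finally, we classify the groups for which one dataset serves every subgroup, and we show that conflicts between finite symmetries occur in every intrinsic dimension $d\ge2$.

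## 1 Introduction

Perera et al. (2026) evaluate a generative model by its representation gap, the mean squared distance from the data manifold to the set of points that the model can produce. In their framework, a $G$-equivariant model trained on a dataset $\mathbb D$ produces the augmented set $G(\mathbb D)$. They call a dataset optimally diverse when it minimizes the gap, and they compute the asymptotics of this minimum for one group at a time.

A curated dataset, however, is reused across architectures. It is also used to compare an equivariant model with a non-equivariant baseline, and such a comparison is biased if the curation favors one of them. This raises a question: *can a single dataset be optimally diverse for both models?*

There is reason to expect so. The equivariant model sees only orbits, so each of the $n$ data points can be moved anywhere in its orbit at no cost. This leaves $|G|^n$ choices with which to satisfy the baseline. We determine when this freedom suffices on surfaces, the setting of 3D shape modeling. Our contributions are as follows.

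**We introduce the price of architecture-agnostic data**, the least average relative excess of the gap over a family of models. We show that it depends neither on the surface nor on the data density.

**We determine when the price is zero.** For two models, this happens exactly when $|G|$ is a Loeschian number $a^2+ab+b^2$. For all subgroups of $G$ together, it happens exactly when $G$ is cyclic and $|G|$ has no prime factor congruent to $2$ modulo $3$.

**We determine the size of the price for almost every group order.** The datasets that attain this size interleave hexagonal patterns of slightly different densities. They outperform every sublattice construction by a factor $m^{1-o(1)}$.

**We show that conflicts persist in every higher dimension**, although optimal quantizers are unknown there.

## 2 Related work

**Optimal quantization.** Hexagonal patterns are asymptotically optimal in the plane (L. Fejes Tóth, 1953), and near-optimal configurations are nearly hexagonal (G. Fejes Tóth, 2001; Gruber, 2001; Bourne et al., 2014; Bourne and Cristoferi, 2021). Lemma 1 below is a mean-square form of this known stability, reproved for convenience. These works treat one configuration, whereas we treat several coupled configurations at different scales. To compare scales, we borrow from Theil (2006) the idea of mapping a configuration to a reference lattice and applying geometric rigidity.

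**Similar sublattices.** The hexagonal lattice has a similar sublattice of index $m$ exactly when $m$ is Loeschian (see Conway et al., 1999). This classical fact underlies cellular frequency reuse (MacDonald, 1979) and multiple-description lattice quantizers (Vaishampayan et al., 2001), and it gives the easy half of our zero-price criterion. Bernstein et al. (1997) study good sublattices of arbitrary index. Our lower bound assumes no lattice structure, and our upper bounds show that this assumption is suboptimal for every large non-Loeschian $m$.

**Point sets with several purposes.** Multi-class blue noise sampling seeks colored sets whose classes and union are all well spread (Wei, 2010). Our planar problem is a quantization version of this task, for which we know of no earlier characterization or sharp rate. Space-filling designs address a related question for coordinate projections (Joseph et al., 2015; He, 2021). A projection lowers the dimension, while a finite quotient does not.

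## 3 An illustrative example

On a uniform circle, $n$ equally spaced points are optimal for the non-equivariant model. If $n$ is coprime to $m$, their images under the $m$ rotations by multiples of $2\pi/m$ are also equally spaced. One dataset therefore serves both models.

Now let a group $G$ of order $m$ act on a surface, and look at a small patch. The augmented dataset is a union of $m$ layers $g(\mathbb D)$, which we regard as colors. The equivariant model needs the union to be hexagonal. The non-equivariant model needs each color to be hexagonal, because each color is a copy of $\mathbb D$ on another patch.

For $m=3$ both demands can be met, since the hexagonal lattice splits into three hexagonal lattices. For a mirror symmetry, $m=2$, there is no such splitting. For $m=10$ there is no splitting into equal parts either. We can, however, split into three lattices and split these again into $3$, $3$ and $4$. All ten colors are then exactly hexagonal, and only their densities are slightly wrong.

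To quantify the loss, write
$$\mathcal R(\Omega,E)=\int_\Omega \operatorname{dist}(y,E)^2p(y)\,dy,\qquad \mathcal R_n^*(H)=\min_{|\mathbb D|\le n}\mathcal R(\Omega,H(\mathbb D))$$
for the representation gap and its optimal value under a group $H$.

**Definition 1 (Price).** The price of a finite family $\mathcal H$ of symmetry groups is
$$\kappa(\mathcal H)=\liminf_{n\to\infty}\ \min_{|\mathbb D|\le n}\ \frac1{|\mathcal H|}\sum_{H\in\mathcal H}\left(\frac{\mathcal R(\Omega,H(\mathbb D))}{\mathcal R_n^*(H)}-1\right).$$

Each summand is nonnegative. The price is therefore zero exactly when some sequence of datasets is asymptotically optimal for all the models at once.

**Theorem 1 (Price of a finite symmetry, informal statement).** *See Theorems 2 and 3. On a surface, the price of serving both the trivial group and a group of order $m$ is zero if $m$ is Loeschian and positive otherwise. For almost all $m$, it equals $m^{-2}(\log m)^{1+o(1)}$.*

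## 4 Theoretical results

### 4.1 Preliminaries

Except in Section 4.5, $\Omega$ is a closed connected Riemannian surface, $G$ is a group of $m<\infty$ isometries of $\Omega$, and $p$ is a continuous, positive, $G$-invariant probability density. The action may have fixed points. We take as given that an $H$-equivariant model has prediction space $H(\mathbb D)$. We set
$$J=\frac5{18\sqrt3},\qquad Z=\int_\Omega\sqrt p .$$

We identify the plane with $\mathbb C$ and put $\omega=e^{i\pi/3}$. The hexagonal lattice $\mathbb Z[\omega]$ is the ring of Eisenstein integers. The norms $|a+b\omega|^2=a^2+ab+b^2$ form the set $\mathcal L$ of Loeschian numbers. A positive integer lies in $\mathcal L$ exactly when every prime congruent to $2$ modulo $3$ divides it to an even power. Let $\delta(m)$ be the distance from $m$ to $\mathcal L$. Since squares are Loeschian, $\delta(m)\le\sqrt m$.

A *periodic set* $S\subset\mathbb C$ is a nonempty finite union of cosets of a lattice. We write $\rho(S)$ for its density and $M(S)$ for the mean of $\operatorname{dist}(y,S)^2$ over the plane. A hexagonal lattice has $\rho M=J$. The symbol $\operatorname{avg}$ denotes a uniform average, taken over one period in the case of a periodic set. The letters $c,C$ denote positive absolute constants.

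### 4.2 Reduction to a planar coloring problem

A *coloring* is a family $(S_g)_{g\in G}$ of disjoint periodic sets with a common period lattice. For $K\subset G$, put $S_K=\bigcup_{g\in K}S_g$. For a family $\mathcal H$ of subgroups of $G$, define the scale-invariant cost
$$\mathcal F(S)=\frac{\rho(S_G)}{J}\ \operatorname*{avg}_{H\in\mathcal H}\ \operatorname*{avg}_{g\in G}\ \frac{M(S_{gH})}{[G:H]}. \tag{1}$$

**Theorem 2 (Universality of the price).** *The lower limit in Definition 1 is a limit, and $\kappa(\mathcal H)=\inf_S\mathcal F(S)-1$.*

*Proof.* Proposition 1 in the Appendix gives
$$\lim_{n\to\infty}\ n\min_{|\mathbb D|\le n}\operatorname*{avg}_{H\in\mathcal H}|H|\,\mathcal R(\Omega,H(\mathbb D))=JZ^2\inf_S\mathcal F(S). \tag{2}$$
When $\mathcal H=\{G\}$, the infimum is $1$, because $\rho M\ge J$ by Lemma 1, with equality for a hexagonal lattice. Applying this case to each $H$ gives $\mathcal R_n^*(H)\sim JZ^2/(|H|n)$. We conclude by substituting these equivalents in Eq. 2. ∎

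### 4.3 Price for two architectures

Let $m\ge2$ and $\mathcal H=\{\{1\},G\}$. Then Eq. 1 does not involve the group law, so the price depends only on $m$. We denote it by $\kappa(m)$.

**Theorem 3 (Price of a finite symmetry).**

1. *For every $m\ge 2$, $\kappa(m)\ge c\,\delta(m)^2/m^2$. Moreover, $\kappa(m)=0$ if and only if $m\in\mathcal L$.*
2. *For every $m\ge2$, $\kappa(m)\le Cm^{-5/4}$.*
3. *For every $\varepsilon>0$ and all $m$ outside a set of natural density zero,*
$$\frac{(\log m)^{1-\varepsilon}}{m^2}\le\kappa(m)\le\frac{(\log m)^{1+\varepsilon}}{m^2}.$$
4. *If $m\notin\mathcal L$, every coloring of a planar lattice by the cosets of a sublattice of index $m$ has $\mathcal F-1\ge c/m$.*

*Proof.* The inequality in item 1 is Proposition 2, and item 4 is Proposition 3. There are $O(X/\sqrt{\log X})$ Loeschian numbers up to $X$. Hence $\delta(m)\ge(\log m)^{1/2-\varepsilon/4}$ outside a set of density zero, which gives the lower bound in item 3.

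The upper bounds come from one construction. Suppose that $q,k_1,\dots,k_q$ are positive Loeschian numbers with $\sum k_i=m$. Write $q=|\alpha|^2$ and $k_i=|\beta_i|^2$ with $\alpha,\beta_i\in\mathbb Z[\omega]$. Split $\mathbb Z[\omega]$ into its $q$ classes modulo $\alpha$, and split the $i$-th of these into $k_i$ classes modulo $\alpha\beta_i$. Each of these $k_i$ classes is hexagonal, with $M=Jqk_i/\rho(\mathbb Z[\omega])$. Therefore
$$\kappa(m)\le\frac12\left(1+\frac q{m^2}\sum_ik_i^2\right)-1=\frac1{2m^2}\sum_{i<j}(k_i-k_j)^2. \tag{3}$$
Taking $q=1$ shows that $\kappa(m)=0$ for $m\in\mathcal L$. Propositions 4 and 5 supply the decompositions needed for items 2 and 3. ∎

### 4.4 Price for many architectures

**Theorem 4 (Families with zero price).** *Let $\mathcal H$ be a family of subgroups containing $\{1\}$ and $G$. Then $\kappa(\mathcal H)=0$ if and only if there is a map $\chi:\mathbb Z[\omega]\to G$ such that, for all $H\in\mathcal H$ and $g\in G$, the set $\chi^{-1}(gH)$ is a residue class modulo an element of norm $[G:H]$.*

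*In particular, the family of all subgroups has zero price if and only if $G$ is cyclic and $|G|$ has no prime factor congruent to $2$ modulo $3$.*

*Proof.* The criterion is Proposition 6. We deduce the second statement from it.

Suppose that $\chi$ exists for all subgroups. It is surjective, and after a translation $\chi(0)=1$. Then $I_H=\chi^{-1}(H)$ is an ideal of index $[G:H]$, and distinct subgroups give distinct ideals.

Let $\ell$ be a prime dividing $|G|$. Each subgroup $H$ of order $\ell$ gives a different factorization $I_{\{1\}}=\mathfrak pI_H$, where $\mathfrak p$ is an ideal of norm $\ell$. There is no such ideal if $\ell\equiv2\pmod3$, and there are at most two otherwise. By the theorem of Frobenius, the number of subgroups of order $\ell$ is congruent to $1$ modulo $\ell$. Hence $\ell\not\equiv2\pmod3$, and there is exactly one subgroup of order $\ell$.

For the smallest such prime, this subgroup $N$ is normal, and it is central because $|\operatorname{Aut}N|=\ell-1$ is coprime to $|G|$. Composing $\chi$ with the quotient map shows that $G/N$ also satisfies the criterion, so $G/N$ is cyclic by induction. Thus $G$ is abelian. An abelian group with at most one subgroup of each prime order is cyclic.

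Conversely, let $G=\prod_\ell\mathbb Z/\ell^{a_\ell}\mathbb Z$, where each prime $\ell$ is the norm of some $\pi_\ell\in\mathbb Z[\omega]$. Every $z\in\mathbb Z[\omega]$ has a unique expansion
$$z\equiv\sum_{i<a_\ell}d_i\pi_\ell^i\pmod{\pi_\ell^{a_\ell}},\qquad d_i\in\{0,\dots,\ell-1\}.$$
Define the $\ell$-component of $\chi(z)$ to be $\sum_i d_i\ell^i$. A coset of the subgroup of index $\prod\ell^{b_\ell}$ prescribes the first $b_\ell$ digits for each $\ell$. By the Chinese remainder theorem, its preimage is a residue class modulo $\prod\pi_\ell^{b_\ell}$. ∎

### 4.5 Higher intrinsic dimension

**Theorem 5 (Conflicts in every dimension).** *Let $d\ge2$, and let $\Omega=\mathbb R^d/\mathbb Z^d$ carry the uniform density. Let $G\cong(\mathbb Z/q\mathbb Z)^2$ translate the first two coordinates by multiples of $1/q$. For every prime $q$ that is large enough in terms of $d$, the family of subgroups of order $q$ has positive price.*

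*Proof.* Suppose that a sequence of $n$-point datasets is asymptotically optimal for all $q+1$ of these subgroups $H$. We apply Lemma 2 in the Appendix to each torus $\Omega/H$, which has volume $1/q$. After discarding $o(n)$ data points, the remaining points are $\varepsilon_d(qn)^{-1/d}$-separated in every $\Omega/H$.

The subgroups cover $G$, so the same separation holds in $\Omega/G$, which has volume $q^{-2}$. Let $V_d$ be the volume of the unit ball. Packing balls around the points gives $V_d(\varepsilon_d/2)^d/q\le q^{-2}$, which fails for large $q$. ∎

## 5 Worked examples

The table applies Theorem 3 to common symmetries of 3D shapes. Every entry is a proved statement.

| Symmetry | $m$ | Construction | Price |
|---|---|---|---|
| Mirror | 2 | Square checkerboard, $\rho M=1/6$ | $0<\kappa\le3\sqrt3/5-1$ |
| Threefold rotation | 3 | Similar sublattice | $0$ |
| Tenfold rotation | 10 | Eq. 3 with $3+3+4$ | $0<\kappa\le1/100$ |
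| Rotations of the tetrahedron | 12 | Similar sublattice | $0$ |
| Rotations of the cube | 24 | Eq. 3 with $3+3+3+3+4+4+4$ | $0<\kappa\le1/96$ |
| All symmetries of the cube | 48 | Similar sublattice | $0$ |
| Rotations of the icosahedron | 60 | Eq. 3 with $12+16+16+16$ | $0<\kappa\le1/150$ |

Item 3 of Theorem 3 has exceptions on both sides, even among non-Loeschian orders. For $m=9a^2+2$, the parts $3a^2,\ 3a^2+1,\ 3a^2+1$ give $c/m^2\le\kappa(m)\le1/m^2$. On the other hand, $\delta(m)\ge c\log m$ infinitely often (Richards, 1982), so that $\kappa(m)\ge c(\log m)^2/m^2$ infinitely often.

## 6 Conclusion

A finite symmetry leaves the intrinsic dimension unchanged, but it changes which datasets are optimal. On surfaces, the order of the group decides whether this change can be absorbed by a choice of orbit representatives. When it cannot, the loss is small, and its typical size is set by the spacing of the Loeschian numbers. The construction behind Eq. 3 keeps the equivariant model asymptotically optimal and places the whole loss on the baseline. By Theorem 3, sharing the loss between the two models gains at most a factor $(\log m)^{o(1)}$ for almost all $m$.

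## References

- M. Bernstein, N. J. A. Sloane, P. E. Wright (1997). On sublattices of the hexagonal lattice. *Discrete Math.* 170.
- D. P. Bourne, R. Cristoferi (2021). Asymptotic optimality of the triangular lattice for a class of optimal location problems. arXiv:2012.12129.
- D. P. Bourne, M. A. Peletier, F. Theil (2014). Optimality of the triangular lattice for a particle system with Wasserstein interaction. *Comm. Math. Phys.* 329.
- J. H. Conway, E. M. Rains, N. J. A. Sloane (1999). On the existence of similar sublattices. *Canad. J. Math.* 51.
- G. Fejes Tóth (2001). A stability criterion to the moment theorem. *Studia Sci. Math. Hungar.* 38.
- L. Fejes Tóth (1953). *Lagerungen in der Ebene, auf der Kugel und im Raum.* Springer.
- G. Friesecke, R. D. James, S. Müller (2002). A theorem on geometric rigidity and the derivation of nonlinear plate theory from three-dimensional elasticity. *Comm. Pure Appl. Math.* 55.
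- P. M. Gruber (2001). Optimal configurations of finite sets in Riemannian 2-manifolds. *Geom. Dedicata* 84.
- P. M. Gruber (2004). Optimum quantization and its applications. *Adv. Math.* 186.
- X. He (2021). Lattice-based designs possessing quasi-optimal separation distance on all projections. *Biometrika* 108.
- V. R. Joseph, E. Gul, S. Ba (2015). Maximum projection designs for computer experiments. *Biometrika* 102.
- M. Kneser (1953). Abschätzung der asymptotischen Dichte von Summenmengen. *Math. Z.* 58.
- V. H. MacDonald (1979). The cellular concept. *Bell Syst. Tech. J.* 58.
- K. Matomäki, M. Radziwiłł (2020). Multiplicative functions in short intervals II. arXiv:2007.04290.
- W. G. Nowak (2005). On the distribution of M-tuples of B-numbers. *Publ. Inst. Math. (Beograd)* 77.
- D. Perera, V. Moura, L. I. Alves dos Santos, M. F. C. Haddad, F. Figueiredo (2026). Representation Gap: Explaining the unreasonable effectiveness of neural networks from a geometric perspective. arXiv:2605.21692.
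- I. Richards (1982). On the gaps between numbers which are sums of two squares. *Adv. Math.* 46.
- F. Theil (2006). A proof of crystallization in two dimensions. *Comm. Math. Phys.* 262.
- V. A. Vaishampayan, N. J. A. Sloane, S. D. Servetto (2001). Multiple-description vector quantization with lattice codebooks: design and analysis. *IEEE Trans. Inform. Theory* 47.
- L.-Y. Wei (2010). Multi-class blue noise sampling. *ACM Trans. Graph.* 29.
- E. M. Wright (1933). The representation of a number as a sum of five or more squares. *Quart. J. Math.* 4.

# Appendix

## A Preliminaries

We use the following known results.

**(P1) Geometric rigidity** (Friesecke et al., 2002, Theorem 3.1, combined with the Poincaré inequality). For a disc $B$ of radius $r$ and a map $\Phi\in W^{1,2}(B,\mathbb R^2)$, there is a rigid motion $\iota$ such that
$$\int_B|\Phi-\iota|^2\le Cr^2\int_B\operatorname{dist}(\nabla\Phi,SO(2))^2 .$$

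**(P2) Short intervals** (Matomäki and Radziwiłł, 2020). Fix an integer $w\ge1$. There is $c_w>0$ with the following property. If $h=h(X)\to\infty$ and $h\le\log X$, then for all but $o(X)$ integers $x\in[X,2X]$, the interval $(x,x+h\sqrt{\log X}]$ contains at least $c_wh$ Loeschian numbers coprime to $w$.

This is their short-interval theorem for multiplicative sets, applied to the positive Loeschian numbers coprime to $w$. By Landau's classical method, the counting function of this set is asymptotic to a positive multiple of $X/\sqrt{\log X}$.

**(P3) Upper-bound sieve** (see Nowak, 2005). Put $\psi(t)=t/\varphi(t)$, where $\varphi$ is Euler's function. Let $a_1,\dots,a_r$ be distinct integers with $|a_i|\le\log X$, and let $\Delta=\prod_{i<j}|a_i-a_j|$. Then
$$\#\{x\in[X,2X]\cap\mathbb Z:\ x+a_i\in\mathcal L\text{ for all }i\}=O_r\big(X(\log X)^{-r/2}\psi(\Delta)^r\big).$$
This is the standard sieve bound, since $x$ avoids $r(\ell-1)$ classes modulo $\ell^2$ for each prime $\ell\equiv2\pmod3$ with $\ell>r$ and $\ell\nmid\Delta$. We also use the elementary estimate $\sum_{t\le T}\psi(t)^b=O_b(T)$.

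**(P4) Kneser's theorem** (Kneser, 1953). Let $B$ be a nonempty subset of a finite abelian group, let $jB$ be its $j$-fold sumset, and let $P$ be the stabilizer of $jB$. Then $|jB|\ge j|B+P|-(j-1)|P|$.

Suppose that $B$ contains $0$ and generates the group. If $P$ is proper, then $B$ meets at least two cosets of $P$. Hence either $jB$ is the whole group or $|jB|\ge(j+1)|B|/2$.

**(P5) Zador's theorem** (see Gruber, 2004). On a flat $d$-torus of volume $v$, the least mean squared distance to $n$ points is asymptotic to $J_d^*(v/n)^{2/d}$, where $J_d^*>0$ depends only on $d$.

## B From the surface to the plane

**Proposition 1 (Localization).** *Eq. 2 holds.*

*Proof.* The idea is to run the usual localization proof of Zador's theorem on all translates of a patch at once. Fix $\eta>0$. The points with nontrivial stabilizer form a closed null set. By Vitali's covering theorem on the quotient of its complement, there are finitely many compact sets $Q_i\subset\Omega$ such that:

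- each $Q_i$ is a square in a $(1+\eta)$-bi-Lipschitz chart;
- on $Q_i$, the density $p$ is within a factor $1+\eta$ of a constant $p_i$;
- the sets $g^{-1}Q_i$ are pairwise disjoint and cover all of $\Omega$ except for a set of area at most $\eta$.

We identify each $Q_i$ with its square. Then $m\sum_i\sqrt{p_i}\,|Q_i|=Z+O(\eta)$, and by invariance
$$\int_{g^{-1}Q_i}\operatorname{dist}(y,H(\mathbb D))^2p\,dy=\int_{Q_i}\operatorname{dist}(y,gH(\mathbb D))^2p\,dy. \tag{4}$$
Write $\mathcal T(\mathbb D)=\operatorname{avg}_H|H|\,\mathcal R(\Omega,H(\mathbb D))$.

*Lower bound.* Let $|\mathbb D|\le n$. By continuity, we may assume that its points lie in distinct orbits and that these orbits avoid every $\partial Q_i$. Extend $g(\mathbb D)\cap Q_i$ periodically, with fundamental domain $Q_i$. Add to it an $n^{-3/4}$-net of each side of the square, using disjoint periodic nets for different $g$. This gives a coloring $S^i$ with $n_i$ points per period. Each data point is used for at most one pair $(i,g)$, so $\sum_i n_i\le n+o(n)$.

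A shortest path from $y\in Q_i$ to a point outside $Q_i$ crosses $\partial Q_i$. Hence, for $y\in Q_i$,
$$\operatorname{dist}_{\mathbb C}(y,S^i_{gH})^2\le(1+\eta)^2\operatorname{dist}_\Omega(y,gH(\mathbb D))^2+n^{-3/2}.$$
Combining this with Eqs. 4 and 1 gives
$$(1+O(\eta))\,\mathcal T(\mathbb D)+o(1/n)\ \ge\ \sum_ip_i|Q_i|\operatorname*{avg}_H|H|\sum_gM(S^i_{gH})\ \ge\ J\,(\inf\mathcal F)\sum_i\frac{m^2p_i|Q_i|^2}{n_i}.$$
By the Cauchy–Schwarz inequality, the last sum is at least $(Z-O(\eta))^2/(n+o(n))$.

*Upper bound.* Fix a coloring $S$, scaled so that $\rho(S_G)=m$, and put $\lambda_i^2=Z/(n\sqrt{p_i})$. Let $\mathbb D$ consist of the points $g^{-1}z$ with $z\in\lambda_iS_g\cap Q_i$, for all $i$ and $g$, together with a maximal $n^{-1/2}$-separated subset of the uncovered region.

The closure of the uncovered region has area at most $\eta$. For large $n$, this region therefore uses $O(\eta n)$ points and contributes $O(\eta/n)$ to $\mathcal T$. In total, $|\mathbb D|\le(1+O(\eta))n$. By periodicity,
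$$\int_{Q_i}\operatorname{dist}_{\mathbb C}(y,\lambda_iS_{gH}\cap Q_i)^2dy=\lambda_i^2|Q_i|\,\big(M(S_{gH})+o(1)\big).$$
Summing with Eq. 4 gives $n\mathcal T(\mathbb D)\le JZ^2\mathcal F(S)+O(\eta)+o(1)$. Replacing $n$ by $(1-O(\eta))n$ meets the budget of $n$ points. We conclude by letting $\eta\to0$ in both bounds. ∎

## C Lower bounds

### C.1 Stability of hexagonal patterns

Fix a sufficiently small absolute constant $\eta_0>0$. Let $S$ be a periodic set, $z\in S$ and $\sigma>0$. Consider the numbers $\eta$ for which the Voronoi cell of $z$ is a hexagon whose vertices lie, in order, within $\eta\sigma$ of those of a regular hexagon with center $z$ and inradius $\sigma/2$. The *defect* $e_\sigma(z,S)$ is the infimum of these numbers, truncated at $\eta_0$.

We call $z$ *regular* if its defect is less than $\eta_0$. A regular point is at distance at least $\sigma/2$ from all other points of $S$. Its six Voronoi neighbors are its reflections in the edges of its cell. They lie within $C\sigma e_\sigma(z,S)$ of the vertices of a regular hexagon with center $z$ and side $\sigma$.

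**Lemma 1 (Mean-square stability).** *With $A=\sqrt3\sigma^2/2$, every periodic set satisfies*
$$\frac{M(S)}{JA}+A\rho(S)-2\ \ge\ cA\rho(S)\operatorname*{avg}_{z\in S}e_\sigma(z,S)^2 .$$
*In particular, taking $A=1/\rho(S)$ gives $\rho(S)M(S)\ge J$.*

*Proof.* Scale so that $A=1$, and let one period contain $N$ points and have area $V$. Cut each Voronoi cell into triangles whose apex is the point of $S$ and whose base is an edge of the cell. By Euler's formula on the torus, there are at most $6N$ triangles. Their apex angles sum to $2\pi N$.

Consider a triangle with area $a$ and apex angle $\theta$, and let $\phi$ be the angle between the bisector and the altitude at the apex. Integration in polar coordinates shows that its second moment about the apex is $wa^2$, where
$$w=\cot\theta+\frac{2\sin\theta}{3(\cos\theta+\cos2\phi)}\ \ge\ \frac1{\gamma(\theta)},\qquad \gamma(\theta)=\frac{3\sin\theta}{2+\cos\theta}.$$
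Equality holds only for $\phi=0$. We have $\gamma(\pi/3)=1/(6J)$ and
$$\gamma''(\theta)=-\frac{6\sin\theta\,(1-\cos\theta)}{(2+\cos\theta)^3}<0\quad\text{on }(0,\pi).$$

Let $\tau$ be the tangent line to $\gamma$ at $\pi/3$. Since $\tau(0)>0$, summing over the triangles gives $\sum\tau(\theta)\le6N\tau(\pi/3)=N/J$. Hence
$$VM(S)-2JV+JN\ \ge\ \sum\big(wa^2-2Ja+J^2\tau(\theta)\big)=\sum\Gamma,$$
where
$$\Gamma=w\left(a-\frac Jw\right)^2+J^2\left(\gamma(\theta)-\frac1w\right)+J^2\big(\tau(\theta)-\gamma(\theta)\big).$$

All three terms are nonnegative. If $\Gamma$ is small, the third gives $|\theta-\pi/3|\le C\sqrt\Gamma$. For such $\theta$ we have $w-1/\gamma(\theta)\ge c\phi^2$, so the second gives $|\phi|\le C\sqrt\Gamma$. The first then gives $|a-1/6|\le C\sqrt\Gamma$.

Let $\Gamma_z$ be the sum of $\Gamma$ over the cell of $z$. If $\Gamma_z$ is small, the cell consists of exactly six triangles, each within $C\sqrt{\Gamma_z}$ of an equilateral triangle of area $1/6$. Thus $e_\sigma(z,S)^2\le C\Gamma_z$. Otherwise, the same inequality holds because the defect is truncated. We conclude by summing over $z$ and dividing by $JV$. ∎

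In the rest of this section, colorings are scaled so that $\rho(S_G)=2/\sqrt3$, the density of $\mathbb Z[\omega]$. For $z\in S_g$ and $H\in\mathcal H$, put
$$e_H(z)=e_{\sqrt{[G:H]}}(z,S_{gH}).$$
Apply Lemma 1 to each $S_{gH}$ with $\sigma^2=[G:H]$. The average of $A\rho(S_{gH})$ over $g$ equals $1$, so averaging over $g$ and $H$ gives
$$\mathcal F(S)-1\ \ge\ c\operatorname*{avg}_{H\in\mathcal H}\ \operatorname*{avg}_{z\in S_G}e_H(z)^2. \tag{5}$$

### C.2 The arithmetic obstruction

Neighbors within one color should be at distance $\sqrt m$, while squared distances in $\mathbb Z[\omega]$ are Loeschian. The union of the colors could try to remove this mismatch by deforming slightly. We use rigidity to show that this saves at most a constant factor.

**Proposition 2 (Lower bound for arbitrary colorings).** *We have $\kappa(m)\ge c\,\delta(m)^2/m^2$.*

*Proof.* Fix a coloring. Write $F=S_G$, $e=e_G$, $e'=e_{\{1\}}$, $\delta=\delta(m)$ and $r=10\sqrt m$. We claim that every $x\in F$ satisfies
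$$\Sigma(x):=\sum_{z\in F\cap B(x,4r)}\big(e(z)^2+e'(z)^2\big)\ \ge\ \frac{c\,\delta^2}m. \tag{6}$$
Since $\delta^2\le m$, this is clear if some defect in the sum equals $\eta_0$. We may therefore assume that all points of $F\cap B(x,4r)$ are regular, both in $F$ and in their own color.

*Step 1: a reference lattice.* The Voronoi cells in $F$ of these points cover $B(x,4r-1)$. Indeed, a boundary point of their union is equidistant from a regular point and from a point of $F$ outside $B(x,4r)$, and this distance is less than $1$. In particular, $|F\cap B(x,r)|\ge cm$.

All angles of these cells are close to $2\pi/3$, so exactly three cells meet at each vertex in $B(x,4r-1)$. The dual Delaunay triangles thus triangulate a neighborhood of $B(x,3r)$. Six triangles surround each vertex $z$, and each of them is within $Ce(z)$ of a unit equilateral triangle.

Map the open star of each vertex onto the open star of a point of $\mathbb Z[\omega]$, affinely on each triangle and preserving orientation. On their overlap, two such charts differ by a rigid motion that preserves $\mathbb Z[\omega]$. Since a disc is simply connected, continuing one chart gives a continuous, piecewise affine map $\Phi:B(x,3r)\to\mathbb C$. This map sends points of $F$ into $\mathbb Z[\omega]$, and $\operatorname{dist}(\nabla\Phi,SO(2))\le Ce(z)$ on the triangles at $z$.

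*Step 2: rigidity.* By (P1), there is a rigid motion $\iota$ such that $v=\Phi-\iota$ satisfies $\int_{B(x,3r)}|v|^2\le Cm\,\Sigma(x)$. The map $v$ is affine on triangles of area comparable to $1$, so
$$\sum_{z\in F\cap B(x,2r)}|v(z)|^2\le Cm\,\Sigma(x). \tag{7}$$

*Step 3: comparing the two scales.* For each $z\in F\cap B(x,r)$, choose a Voronoi neighbor $z'$ of $z$ within its own color. Then $z'\in B(x,2r)$ and
$$\big||z-z'|-\sqrt m\big|\le C\sqrt m\,e'(z).$$
The map $z\mapsto z'$ is at most $C$-to-one. Indeed, the preimages of $z'$ share its color, are $\sqrt m/2$-separated, and lie within $2\sqrt m$ of it.

The number $|\Phi(z)-\Phi(z')|^2$ is Loeschian, so it differs from $m$ by at least $\delta$. Therefore
$$\frac\delta{3\sqrt m}\le\big||\Phi(z)-\Phi(z')|-\sqrt m\big|\le|v(z)|+|v(z')|+C\sqrt m\,e'(z).$$
Square this inequality and sum it over the at least $cm$ points $z$. By Eq. 7, we obtain $c\,\delta^2\le Cm\,\Sigma(x)$, which proves Eq. 6.

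*Step 4: averaging.* If fewer than half of the points of $F$ are regular in $F$, then $\operatorname{avg}e^2\ge\eta_0^2/2$. Otherwise, sum Eq. 6 over the regular points $x$ of one period. These points are $1/2$-separated, so each $z$ is counted at most $Cm$ times, up to periods. In both cases $\operatorname{avg}(e^2+e'^2)\ge c\,\delta^2/m^2$. We conclude by Eq. 5 and Theorem 2. ∎

**Proposition 3 (Lower bound for sublattices).** *If $m\notin\mathcal L$, a coloring of a lattice by the cosets of a sublattice of index $m$ has $\mathcal F-1\ge c/m$.*

*Proof.* Put $\varepsilon=\mathcal F-1$, and suppose that $\varepsilon m$ is smaller than a suitable absolute constant. All points have the same two defects, which are at most $C\sqrt\varepsilon$ by Eq. 5.

In each of the two lattices, two consecutive Voronoi neighbors of $0$ form a basis. Hence a linear map $\Phi$ within $C\sqrt\varepsilon$ of a rotation sends the fine lattice onto $\mathbb Z[\omega]$. Moreover, the sublattice has a basis $u,u'$ with $|u|\le2\sqrt m$ and $|u'-\omega u|\le C\sqrt{\varepsilon m}$.

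The Eisenstein integer $\Phi(u')-\omega\Phi(u)$ then has modulus at most $C\sqrt{\varepsilon m}<1$, so it vanishes. The image of the sublattice is thus $\Phi(u)\mathbb Z[\omega]$, and $m=|\Phi(u)|^2\in\mathcal L$. This is a contradiction. ∎

### C.3 Families with zero price

**Proposition 6 (Exact colorings).** *Let $\mathcal H$ contain $\{1\}$ and $G$. Then $\kappa(\mathcal H)=0$ if and only if a map $\chi$ as in Theorem 4 exists.*

*Proof.* If $\chi$ exists, the sets $S_g=\chi^{-1}(g)$ have a common period. Each $S_{gH}$ is hexagonal with density $\rho(S_G)/[G:H]$, so $\mathcal F(S)=1$.

Conversely, take colorings with $\mathcal F\to1$, and fix $R>1$ and $0<\eta<\eta_0$. Call a point good if $e_H(z)<\eta$ for all $H\in\mathcal H$, and bad otherwise. By Eq. 5, the proportion of bad points tends to zero. Good points are $1/2$-separated, so each bad point is within distance $R$ of at most $CR^2$ of them. Eventually, some point therefore has only good points within distance $R$. Translate this point to the origin.

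Now let $R\to\infty$ and $\eta\to0$. By separation, a subsequence of these colored sets converges locally. In the limit, every Voronoi cell of every nonempty $S_{gH}$ is a regular hexagon of inradius $\sqrt{[G:H]}/2$, centered at its point. An edge-to-edge tiling by regular hexagons is a honeycomb, so each such set is a translate of a hexagonal lattice with spacing $\sqrt{[G:H]}$.

After a rotation, $S_G=\mathbb Z[\omega]$. Each nonempty $S_{gH}$ then has the form $z+\alpha\mathbb Z[\omega]$, with $z,\alpha\in\mathbb Z[\omega]$ and $|\alpha|^2=[G:H]$. For fixed $H$, these sets partition $\mathbb Z[\omega]$, so comparing densities shows that none is empty. The limiting color map is the required $\chi$. ∎

## D Sums of almost equal Loeschian numbers

By Eq. 3, it suffices to write $m$ as a sum of nearly equal Loeschian numbers, where the number of terms is itself Loeschian. The first construction is in the spirit of Wright's (1933) sums of almost equal squares.

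**Proposition 4 (Every order).** *Every $m\ge27$ is a sum of nine positive Loeschian numbers whose differences are $O(m^{3/8})$. Consequently, $\kappa(m)\le Cm^{-5/4}$.*

*Proof.* Put
$$a=\big\lfloor\sqrt{m/27}\big\rfloor,\qquad b=\big\lfloor\sqrt{m/9-3a^2}\big\rfloor,\qquad u=m-9(3a^2+b^2).$$
Then $a\ge1$, $b=O(m^{1/4})$ and $0\le u<9(2b+1)$.

Let $t_9=0$ if $u$ is even and $t_9=-1$ otherwise. The integer $u-2bt_9-t_9^2$ is even, nonnegative and $O(m^{1/4})$. By Lagrange's four-square theorem, it equals $2(t_1^2+\dots+t_4^2)$ for some integers $t_i=O(m^{1/8})$. Put $t_{i+4}=-t_i$ for $1\le i\le4$.

The nine numbers $k_i=3a^2+(b+t_i)^2$ are the norms of $b+t_i+a\sqrt{-3}\in\mathbb Z[\omega]$. They sum to $m$ and differ by $O(m^{3/8})$. We conclude by Eq. 3, since $9\in\mathcal L$. ∎

**Proposition 5 (Almost every order).** *For $0<\varepsilon<1/4$, the integers $m$ with $\kappa(m)>(\log m)^{1+3\varepsilon}/m^2$ have natural density zero.*

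*Proof.* The idea is that the Loeschian numbers in a typical short window satisfy few additive relations, so that sums of boundedly many of them fill an interval.

Fix $\eta>0$. Put $h=(\log X)^\varepsilon$ and $W=h\sqrt{\log X}$. Fix an integer $s\ge1+1/(2\varepsilon)$, so that $h^s\ge W$. Choose an integer $x\in[X,2X]$ uniformly at random, and let
$$\mathcal A=\{a\in\mathbb Z:\ |a|\le W,\ x+a\in\mathcal L\}.$$
By (P2), with probability $1-o(1)$ we have
$$|\mathcal A|\ge c_1h,\qquad a_-:=\min\mathcal A\le-W/2,\qquad a_+:=\max\mathcal A\ge W/2 .$$

*Step 1: a large sumset.* Let $E$ count the ordered pairs of $s$-element subsets of $\mathcal A$ with equal sums. We estimate its expectation with (P3), using
$$\psi(\Delta)^r\le\sum_{i<j}\psi(|a_i-a_j|)^{r^3}.$$
Pairs of identical subsets contribute $O_s(h^s)$.

Two different subsets with equal sums share at most $s-2$ elements. Their union therefore consists of $r\le2s$ distinct integers, subject to one equation with coefficients $\pm1$ in at least four of them. If one difference $a_i-a_j$ is prescribed, there are $O_s(W^{r-2})$ solutions, because the equation determines a variable other than $a_i$ and $a_j$. Summing over this difference with the mean-value estimate for $\psi$, we find that these pairs contribute
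$$O_s\big(W^{r-1}(\log X)^{-r/2}\big)=O_s(h^r/W).$$

Thus $\mathbb E[E]=O_s(h^{2s}/W)$. By the Cauchy–Schwarz inequality, $|s\mathcal A|\ge\binom{|\mathcal A|}s^2/E$. Markov's inequality then gives an integer $K=K(\varepsilon,\eta)$ such that
$$|s\mathcal A|\ge W/K \tag{8}$$
with probability at least $1-\eta-o(1)$.

*Step 2: no congruence obstruction.* If $\mathcal A$ lies in one residue class modulo a prime $\ell$, then $|s\mathcal A|\le2sW/\ell+1$. For large $X$, Eq. 8 then forces $\ell\le4sK$.

For each of these finitely many primes, $x+\mathcal A$ contains both a non-multiple and a multiple of $\ell$ with probability $1-o(1)$. The non-multiple comes from (P2) with $w=\ell$. The multiple comes from (P2) at scale $X/\ell^2$, since $\ell^2\mathcal L\subset\mathcal L$. We may therefore assume that the differences of elements of $\mathcal A$ have greatest common divisor $1$.

*Step 3: filling an interval.* Fix $x$ with all the properties above, and let $N=a_+-a_-\le2W$. The image $B$ of $s(\mathcal A-a_-)$ in $\mathbb Z/N\mathbb Z$ contains $0$ and generates the group. Each residue has at most $s+1$ preimages, so Eq. 8 gives $|B|\ge N/(2K(s+1))$. By (P4), the sumset $t\mathcal A$ meets every class modulo $N$, where $t=4Ks(s+1)$.

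Fix a perfect square $q\ge3t+2$. It is Loeschian, and it does not depend on $X$ or $x$. Take $X$ large enough that $W\ge q$. For an integer $0\le u<q$, choose $y\in t\mathcal A$ with
$$u-y\equiv(q-t)a_-\pmod N .$$
We have $|u-y|\le(t+1)W\le(q-t)W/2$, so $u-y$ lies between $(q-t)a_-$ and $(q-t)a_+$. It is therefore a sum of $q-t$ terms, each equal to $a_-$ or $a_+$. Hence $u\in q\mathcal A$.

It follows that $m=qx+u$ is a sum of $q$ Loeschian numbers in $[x-W,x+W]$. For large $X$, Eq. 3 gives
$$\kappa(m)\le q^2W^2/m^2\le(\log m)^{1+3\varepsilon}/m^2.$$
This covers all but a proportion $\eta+o(1)$ of the integers in $[qX,2qX]$. Summing over dyadic ranges, the exceptional set has upper density at most $\eta$. Since $\eta$ was arbitrary, its density is zero. ∎

## E Separation in higher dimension

Gruber (2004) proved that optimal quantizers are separated. We adapt his insertion and deletion argument to asymptotically optimal ones.

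**Lemma 2 (Separation).** *There is $\varepsilon_d>0$ with the following property. On a flat $d$-torus of volume $v$, any asymptotically optimal sequence of $n$-point configurations becomes $\varepsilon_d(v/n)^{1/d}$-separated after $o(n)$ points are discarded. Repeated points are allowed.*

*Proof.* Put $h=(v/n)^{1/d}$. By (P5) and convexity, the error of any $(1+t)n$ points, with $t>-1$, is at least
$$J_d^*h^2\,\big(1-2t/d-o(1)\big). \tag{9}$$

Let $S$ be the configuration, and let $Y$ be a maximal $Rh$-separated subset of $\{y:\operatorname{dist}(y,S)>Rh\}$. Adding $Y$ lowers the squared distance by at least $R^2h^2/2$ on each of the disjoint balls $B(y,Rh/4)$, $y\in Y$. The error thus drops by at least $\frac12V_d4^{-d}R^{d+2}h^2|Y|/n$. For $R$ large enough in terms of $d$, Eq. 9 forces $|Y|=o(n)$. The set $S\cup Y$ has covering radius at most $Rh$.

Now keep $Y$ and a maximal $\varepsilon_dh$-separated subfamily of $S$, and let $k$ be the number of discarded points. Each of them has a Voronoi cell of radius at most $Rh$ and lies within $\varepsilon_dh$ of a kept point. The error therefore rises by at most $V_dR^d(2R\varepsilon_d+\varepsilon_d^2)h^2k/n$. By Eq. 9, it must rise by at least $J_d^*h^2\big(2k/(dn)-o(1)\big)$. For $\varepsilon_d$ small enough in terms of $d$, this forces $k=o(n)$. ∎

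## F Limitations

**Model assumptions.** Our results concern the idealized prediction space $H(\mathbb D)$, in the limit $n\to\infty$ with the group fixed. We report no experiments with trained networks.

**Individual group orders.** We do not compute any nonzero value of $\kappa$ exactly. For the worst orders, there is a gap between the upper bound $m^{-5/4}$ and the lower bound. By Proposition 2, a bound $\kappa(m)\le m^{-2+o(1)}$ for all $m$ would imply that consecutive Loeschian numbers near $m$ differ by $m^{o(1)}$.

**Higher dimension.** Theorem 5 shows that conflicts exist for $d\ge3$, but it does not classify them. Our classification on surfaces relies on knowing the optimal local pattern.
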